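# One-Way Link Failures in Decentralized Federated Learning: Push-Sum Weights and the Cover Time of Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Federated Learning (DFL) uses Push-Sum because it tolerates links that work in one direction only. Its guarantees depend on the smallest Push-Sum weight and on the mixing rate of the damaged network, and both can be exponentially small. This paper studies when random failures are harmless.

Start from a connected vertex-transitive graph, keep each direction of each edge independently with probability $p$, and run Push-Sum on the fixed digraph that remains. Let $\Lambda$ be the cover time of the original graph divided by the expected number of surviving links. We prove that the largest absolute log-weight, over all clients and rounds and capped at 1, has mean $O(\sqrt\Lambda)$. For small $\Lambda$, with high probability, the mixing rate loses only a constant factor. For smooth sample losses with bounded gradients and variance, the DFedSGPSM algorithm then obeys a non-convex bound that does not depend on $p$.

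The weight bound is sharp when $p\le0.99$ and every edge can be reversed by an automorphism, as in all abelian Cayley graphs. On such networks the weights tend to 1 if and only if $\Lambda\to0$. For $p\in[0.01,0.99]$, a two-dimensional torus therefore needs degree $k\gg\log n$, whereas a ring needs $k\gg n^{1/3}$. On rings with $C\log n\le k\le cn^{1/3}$, the largest absolute log-weight is typically at least of order $\sqrt{n/k^3}$.

## 1 Introduction

In DFL, clients train a common model by exchanging parameters with their neighbors, without a server. The network is usually designed to be symmetric, for example a ring or a grid. A link that fails in one direction destroys this symmetry, and the mixing matrix stops being doubly stochastic. Li et al. (2023) argue that directed protocols are more robust for this reason. Their algorithm, DFedSGPSM, combines Push-Sum with sharpness-aware minimization (SAM) and local momentum.

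Their theorem leaves the robustness claim open. It needs a learning rate below $\delta/(8LK)$, where $\delta$ is the smallest Push-Sum weight, and its bound grows with $1/(1-q)$, where $q$ is the contraction factor. The general estimates of $\delta$ and $1-q$ are exponentially small in the diameter. The concern is real: each failure creates a small imbalance of flow, and imbalances can accumulate over long distances. We therefore ask:

*How many links must survive for a randomly damaged network to behave like the symmetric network it came from?*

For vertex-transitive networks, the answer involves the **cover time** $t_{\rm cov}$, the expected time for a simple random walk on the undamaged graph to visit every client. Our contributions are as follows.

- **Robustness.** On every connected vertex-transitive graph, $Ct_{\rm cov}$ surviving links suffice. With high probability, $\delta$ is at least a constant and $1-q$ is at least a constant times its failure-free value.
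- **A matching lower bound.** If the graph is also edge-reversible and $p\le0.99$, we determine the capped distortion of the weights up to absolute constants. It vanishes exactly when the surviving links greatly outnumber $t_{\rm cov}$.
- **Rings and grids differ.** Two-dimensional tori are robust within a constant factor of the connectivity threshold. For $p\in[0.01,0.99]$, rings of degree between $C\log n$ and $n^{1/3-\epsilon}$ stay strongly connected, but typically have a stretched-exponentially small $\delta$.
- **Learning.** In the robust regime, under standard smoothness and boundedness assumptions, DFedSGPSM has linear speedup and its network term is that of the undamaged graph.

## 2 Related Work

**Decentralized learning on directed graphs.** Push-Sum is due to Kempe et al. (2003). Nedić and Olshevsky (2015) and Assran et al. (2019) analyze gradient methods built on it, with worst-case network constants. Liang et al. (2023) show that, on a fixed digraph, both the spectral gap and the skewness of the Perron vector matter. They take these two quantities as given, and we estimate them.

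**Link failures.** Gerencsér and Hendrickx (2015) study messages lost at random without the sender's knowledge, which biases the limit. Our failures are permanent and known to the sender, so no mass is lost. Como and Fagnani (2013) bound the effect of localized perturbations on a stationary distribution. Here almost every row of the matrix changes.

**Sampling and random environments.** Sampling undirected edges preserves the Laplacian when the resistances of the *edges* are small (Spielman and Srivastava, 2011). Directed sparsifiers repair the degrees after sampling (Cohen et al., 2017), which failures do not do. The limiting weights form the stationary measure of a random walk in a random environment. On lines and strips such walks can be trapped (Sinai, 1982; Bolthausen and Goldsheid, 2008). In higher dimensions, results are known under isotropy or ballisticity hypotheses (Bricmont and Kupiainen, 1991; Berger et al., 2016).

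The closest result is that of Cooper and Frieze (2012), who treat the complete graph. They find the stationary distribution down to the connectivity threshold and show that it is asymptotically uniform when $np\gg\log n$. Their proof uses rapid mixing and tree-like neighborhoods, which rings and grids lack.

Our proof borrows three ideas. The first is the convex distance of Talagrand (1995), in a biased form in the spirit of Samson (2003). The second is the logarithmic energy estimate of Moser (1961); see Bogachev and Röckner (1995) for related estimates on invariant measures. The third is the link between cover times and Gaussian free fields found by Ding, Lee and Peres (2012).

## 3 Methodology

### 3.1 Notations and preliminary

There are $n$ clients, $T$ rounds and $K$ local steps per round. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\operatorname{osc}g=\max g-\min g$.

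### 3.2 Problem setup

The clients minimize
$$f(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_\xi F_i(\mathbf x;\xi).$$
They start from a common point $\mathbf x^0$ with $f(\mathbf x^0)-\inf f\le\Delta$.

### 3.3 Directed communication network

The designed network $G$ is an undirected $k$-regular graph. Each edge consists of two directed *links*, so there are $m=nk$ links. Without failures, clients would mix with $W=(I+\mathrm{Adj}(G))/(k+1)$, whose contraction factor is $q_0=\|W-\mathbf 1\mathbf 1^\top/n\|_2$.

Let $\omega_{ij}\in\{0,1\}$ indicate that the link from $i$ to $j$ survives, and let $d_i=\sum_j\omega_{ij}$. As in Li et al. (2023), a client splits its mass equally between itself and its out-neighbors:
$$P_{ji}=\frac{\omega_{ij}+\mathbf 1\{i=j\}}{1+d_i},\qquad w^t=P^t\mathbf 1 .$$
If the surviving digraph is strongly connected, the weights $w^t$ converge to a positive vector $w^\infty$. Define the **distortion** and the **cover ratio** by
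$$H=\sup_{t\ge0}\max_i|\log w_i^t|,\qquad \Lambda=\frac{t_{\rm cov}(G)}{pm}.$$
We set $H=\infty$ if strong connectivity fails. Note that $\delta=\inf_{t,i}w_i^t\ge e^{-H}$.

### 3.4 The DFedSGPSM algorithm

In round $t$, client $i$ sets $\mathbf x_{i,0}=\mathbf x_i^t$ and $\mathbf v=0$. For $s=1,\dots,K$ it draws a fresh sample $\xi$ and computes
$$\mathbf z_{i,s}=\frac{\mathbf x_{i,s-1}}{w_i^t},\qquad \mathbf g_{i,s}=\nabla F_i\Big(\mathbf z_{i,s}+\rho\frac{\nabla F_i(\mathbf z_{i,s};\xi)}{\|\nabla F_i(\mathbf z_{i,s};\xi)\|};\xi\Big),$$
$$\mathbf v\leftarrow\alpha\mathbf v+\mathbf g_{i,s},\qquad \mathbf x_{i,s}=\mathbf x_{i,s-1}-\eta_l\mathbf v,$$
with the convention $0/0=0$. The clients then mix: $\mathbf x_j^{t+1}=\sum_iP_{ji}\mathbf x_{i,K}$. Here $\alpha\in[0,1)$ and $\rho\ge0$. Write
$$\bar{\mathbf x}^t=\frac1n\sum_i\mathbf x_i^t,\qquad \bar\eta=\eta_l\sum_{s=1}^K\sum_{j=0}^{K-s}\alpha^j .$$

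## 4 Convergence Analysis

**Assumption 1 (Transitive topology).** $G$ is a connected simple graph with $n\ge2$, and its automorphisms act transitively on the vertices.

We call $G$ *edge-reversible* if, in addition, the two ends of each edge are exchanged by some automorphism. Cayley graphs of abelian groups have this property, through the map $z\mapsto i+j-z$.

**Assumption 2 (One-way failures).** The $m$ variables $\omega_{ij}$ are independent Bernoulli($p$) with $0<p<1$. They are drawn once, and each client knows its surviving out-links.

**Assumption 3 (Smoothness).** Every $F_i(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 4 (Bounded variance and gradient).** Samples are independent of each other and of $\omega$. Stochastic gradients are unbiased with variance at most $\sigma_l^2$, and $\|\nabla f_i\|\le B$.

Assumption 3 is imposed on each sample because SAM uses the same sample twice.

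There are three difficulties. (1) The vector $w^\infty$ has no local formula. (2) The perturbation of the mixing matrix can be far larger than its spectral gap. (3) For small $p$, almost no surviving link has a surviving reverse link. The main observation is that a mixture of balanced flows is balanced. This lets us compare a typical network with a mixture of well-behaved ones.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) We have $\mathbb E\min\{1,H\}\le C\sqrt\Lambda$. If $\Lambda\le c$, then with probability at least $1-C(n^{-2}+e^{-c/\Lambda})$ the surviving digraph is strongly connected and, for all $i$ and $t$,*
$$\frac1{32}\le w_i^t\le32,\qquad \Big\|P^t-\frac{w^\infty\mathbf 1^\top}n\Big\|_2\le6\Big(1-\frac{1-q_0}{128}\Big)^t.\tag{1}$$

*(b) If $G$ is edge-reversible and $p\le0.99$, then*
$$\mathbb E\min\{1,H\}\asymp\min\{1,\sqrt\Lambda\}.$$
*Along any sequence of such networks, $H\to0$ in probability if and only if $t_{\rm cov}=o(pm)$.*

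The *ring of range $r$* joins the vertices of $\mathbb Z_n$ at distance at most $r$, so $k=2r$. On rings the lower bound continues to grow past the threshold.

**Theorem 2.** *Let $G$ be a ring with $k\ge C\log n$ and $n\ge Ck^3$, and let Assumption 2 hold with $p\in[0.01,0.99]$. With probability at least $0.9$, the surviving digraph is strongly connected and $H\ge c\sqrt{n/k^3}$.*

**Theorem 3.** *Let Assumptions 1–4 hold, and fix a network satisfying (1). Put $M=B+\sigma_l+L\rho$. If $\bar\eta\le1/(2L)$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\frac{2\Delta}{\bar\eta T}+\frac{4L\bar\eta\sigma_l^2}{nK}+2L^2\rho^2+\frac{CL^2\bar\eta^2M^2}{(1-q_0)^2}.$$

Optimizing $\bar\eta$ gives the following rate.

**Corollary 1.** *Let Assumptions 1–4 hold and $pm\ge Ct_{\rm cov}$. With the probability given in Theorem 1(a), DFedSGPSM achieves*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2=O\bigg(\sqrt{\frac{L\Delta\sigma_l^2}{nKT}}+\Big(\frac{L\Delta M}{(1-q_0)T}\Big)^{2/3}+\frac{L\Delta}T+L^2\rho^2\bigg).$$

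**Remark 1.** Neither this rate nor the step size involves $p$. The corollary also applies when clients drop links at random on purpose. Then $O(t_{\rm cov})$ messages per round suffice, with no coordination between clients.

**Remark 2.** To first order, the vector $w_i^\infty/(1+d_i)$ solves a Poisson equation whose source is the imbalance between in-degrees and out-degrees. The solution has the covariance of the Gaussian free field on $G$, up to scale. The maximum of that field has order $\sqrt{t_{\rm cov}/m}$, which is why the cover time appears.

**Remark 3.** The weights never exceed $n$. So for $k\le n^{1/3-\epsilon}$ and large $n$, Theorem 2 gives $\delta\le\exp(-c\sqrt{n/k^3})$. Our lower bounds concern Push-Sum with the rule of Section 3.3. They do not apply to all algorithms.

## 5 Examples

In place of experiments, we evaluate the criterion on standard topologies, with $p\le0.99$.

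| Topology | Order of $t_{\rm cov}/m$ | $H\to0$ if and only if |
|---|---|---|
| Edge-reversible expander ($1-q_0\ge c$) | $(\log n)/k$ | $pk\gg\log n$ |
| Square torus, $\ell^\infty$-range $r$, $k\ge\log n$ | $(\log n)/k$ | $pk\gg\log n$ |
| Ring of range $r$ | $(\log n)/k+n/k^3$ | $pk\gg\log n$ and $pk^3\gg n$ |

**Derivation.** We use fact (F1) and bound (4) of the appendix. Expanders have effective resistances $O(1/k)$. On tori and rings, the Laplacian eigenvalue at frequency $\theta$ has order $k\min\{1,r^2|\theta|^2\}$. Summing over frequencies gives resistances $O(1/k+(\log n)/k^2)$ on the torus, and $R(u,v)\asymp1/k+|u-v|/k^3$ on the ring. For the ring, Dudley's entropy bound gives the matching upper estimate.

**Where asymmetry helps.** On a torus with $k\gg\log^2n$, take $p=C(\log n)/k$. Corollary 1 applies. Yet a client has $p^2k\to0$ two-way links on average, so a symmetric protocol would isolate almost every client.

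**Where it hurts.** On the rings of Theorem 2, the two-way links alone have a Laplacian within a factor 2 of $p^2$ times the original, with high probability. This follows from Lemma 1 and (F4). Using the one-way links as well is what distorts the weights.

## 6 Conclusion

On vertex-transitive networks, Push-Sum withstands independent permanent one-way failures once the surviving links outnumber the cover time by a large constant factor. On edge-reversible networks with $p\le0.99$, the cover time is the exact scale at which the weights stop being nearly uniform. Non-transitive graphs remain open, as does the growth of $H$ past the threshold on graphs other than rings.

## A Appendix

### A.1 Preliminaries

In a sum over links $e$, the sender is $i$ and the receiver is $j$. Put
$$\partial g(e)=g_i-g_j,\qquad \mathcal D(g)=\sum_e\partial g(e)^2,\qquad (\mathcal Lg)_i=\sum_{j\sim i}(g_i-g_j).$$
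Let $\Gamma_v=\mathcal L^+\mathbf 1_v$. Let $R$ be the effective resistance metric of $G$ and $R_*$ its maximum. For $u\ne v$,
$$|g_u-g_v|^2\le R(u,v)\mathcal D(g),\qquad \mathcal D(\Gamma_u-\Gamma_v)=2R(u,v),\qquad R(u,v)\ge1/k.\tag{2}$$
By transitivity, $\Gamma_v(v)$ does not depend on $v$. Hence
$$R(v,\cdot)=2\Gamma_v(v)-2\Gamma_v,\qquad \mathcal LR(v,\cdot)=2/n-2\cdot\mathbf 1_v.\tag{3}$$

A variable $Z$ is *$s$-subgaussian* if $\mathbb Ee^{Z^2/s^2}\le2$. If $\mathbb EZ=0$ and $Z-\mu$ is $s$-subgaussian for a constant $\mu$, then $Z$ is $Cs$-subgaussian.

For a finite metric space, $\gamma_\beta(S,d)=\inf\max_x\sum_{h\ge0}2^{h/\beta}d(x,S_h)$, where the infimum is over subsets with $|S_0|=1$ and $|S_h|\le2^{2^h}$. Put $\gamma=\gamma_2(V(G),\sqrt R)$. We use four published results.

- **(F1)** $t_{\rm cov}\asymp m\gamma^2$ (Ding, Lee and Peres, 2012).
- **(F2)** If each $Z_u-Z_v$ is $s\sqrt{R(u,v)}$-subgaussian, then $\mathbb E\operatorname{osc}Z\le Cs\gamma$ (Talagrand, 2014, Chapter 2).
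- **(F3)** For finite $S\subset\mathbb R^m$, let $\beta=\mathbb E\max_{x\in S}\sum_e\varepsilon_ex_e$, with independent uniform signs $\varepsilon_e$. Then $\gamma_2(S,\ell^2)\le C\big(\beta+\sqrt{\beta\,\gamma_1(S,\ell^\infty)}\big)$ (Talagrand, 2014, Chapter 5).
- **(F4)** Suppose independent positive semidefinite $N\times N$ matrices have norm at most $s$, and their sum has mean $I$. Then the sum has its spectrum in $[1/2,2]$ with probability at least $1-2Ne^{-c/s}$ (Tropp, 2012).

Write $\ell=\sqrt{(\log n)/(pk)}$. The definition of $\gamma$ and the separation in (2) give
$$c\big(R_*+(\log n)/k\big)\le\gamma^2\le CR_*\log n.\tag{4}$$
Thus $\Lambda\asymp\gamma^2/p$ and $R_*/p+\ell^2\le C\Lambda$.

For strongly connected $\omega$, let the *balance vector* $\pi$ be proportional to $w_i^\infty/(1+d_i)$, with average 1. It satisfies
$$\sum_e\pi_i\omega_e\,\partial g(e)=0\quad\text{for all }g.\tag{5}$$
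Applying $P^t$ to $w^\infty/\max w^\infty\le\mathbf 1\le w^\infty/\min w^\infty$, and letting $t\to\infty$ for the lower bound, gives
$$\tfrac12\operatorname{osc}\log w^\infty\le H\le\operatorname{osc}\log w^\infty.\tag{6}$$

**Lemma 1.** *Adjacent vertices satisfy $R(i,j)\le12/k$.*

*Proof.* By (3), $\sum_{j\sim v}R(v,j)\le2$. So $S=\{i:R(v,i)\le4/k\}$ has at least $k/2$ elements. Summing (3) over $S$ gives
$$\sum_{i\in S,\ j\notin S,\ j\sim i}\big(R(v,j)-R(v,i)\big)\le2,$$
and all terms are positive. Suppose the largest edge resistance $R_1$ exceeds $8/k$. By transitivity, each $i\in S$ has a neighbor $j$ with $R(i,j)=R_1$. This $j$ lies outside $S$ and contributes at least $R_1-8/k$. Hence $(k/2)(R_1-8/k)\le2$. ∎

Let $\mathcal S$ be the event that, for all $g$, $h$ and $i$,

- **(S1)** $\sum_e\omega_e(g_i-h_j)^2+\|g-h\|^2\ge\frac p2\big[\sum_e(g_i-h_j)^2+\|g-h\|^2\big]$;
- **(S2)** $\frac p2\mathcal D(g)\le\sum_e\omega_e\partial g(e)^2\le2p\mathcal D(g)$;
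- **(S3)** $|d_i-pk|\le3\ell pk$.

This event is invariant under automorphisms.

**Lemma 2.** *If $\ell\le c$, then $\mathbb P(\mathcal S^c)\le3n^{-2}\le0.001$.*

*Proof.* Take two copies of the vertex set, and join $i$ in the first to $j$ in the second when $i\sim j$ or $i=j$. This graph satisfies Assumption 1 with degree $k+1$, so its edge resistances are at most $12/k$.

Keep each of its edges with probability $p$, using $\omega$ when $i\ne j$ and extra coins when $i=j$. After normalization by the expected Laplacian, each edge contributes a matrix of norm at most $12/(pk)$. Now (F4) gives (S1), and taking $h=g$ gives (S2). Chernoff's bound gives (S3). Finally, $\ell\le c$ forces $n$ to be large. ∎

The next lemma approximates a typical $\omega$ by a mixture of configurations from any large set. A tilde marks a quantity evaluated at $\tilde\omega\sim\nu$.

**Lemma 3.** *For every nonempty $\mathcal B\subset\{0,1\}^m$ there is a function $\tau=\tau_{\mathcal B}(\omega)\ge0$ with*
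$$\mathbb Ee^{\tau^2/8}\le1/\mathbb P(\mathcal B),\qquad \mathbb E[\tau^2\omega_e]\le p(1+\mathbb E\tau^2),$$
*and the following property. For every $\omega$ there is a probability measure $\nu$ on $\mathcal B$ such that $y_e=\nu(\tilde\omega_e\ne\omega_e)$ satisfies*
$$\sum_ey_e|\theta_e|\le\tau\Big(\sum_e(\omega_e+p+\mathbb E_\nu\tilde\omega_e)\theta_e^2\Big)^{1/2}\quad\text{for all }\theta.\tag{7}$$
*If $\omega\in\mathcal S$, $\mathcal B\subset\mathcal S$ and $\theta=\partial g$, the right side is at most $\tau\sqrt{5p\mathcal D(g)}$.*

*Proof.* The functions $\varphi_1(y)=y^2$ and $\varphi_0(y)=y^2/(p+y)$ are convex and map $[0,1]$ into $[0,1]$. Define $\tau^2=\min_\nu\sum_e\varphi_{\omega_e}(y_e)$. Cauchy–Schwarz gives (7), since $y_e=\mathbb E_\nu\tilde\omega_e$ when $\omega_e=0$. Changing one coordinate of $\omega$ changes $\tau^2$ by at most 1, which gives the bound on $\mathbb E[\tau^2\omega_e]$.

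We prove the exponential bound by induction on $m$, following Talagrand (1995). The case $m=0$ is trivial. Split $\mathcal B$ by its last coordinate into two sections, of measures $b$ and $sb$ with $s\le1$. Let $a$ be the probability that the last coordinate selects the larger section, and put $z=a(1-s)$. Then $\mathbb P(\mathcal B)=b(s+z)$.

If the last coordinate of $\omega$ selects the larger section, use that section alone. The conditional mean of $e^{\tau^2/8}$ is then at most $1/b$. Otherwise, mix the optimal measures of the two sections, with weight $\lambda$ on the larger one. By convexity, Hölder's inequality and induction, the conditional mean is at most $Q/b$, where
$$Q=e^{\varphi(\lambda)/8}s^{\lambda-1}.$$
Here $\varphi$ is the cost of the last coordinate, and in both cases $\varphi(\lambda)\le2\lambda^2/(a+\lambda)$. We need $(a+(1-a)Q)(s+z)\le1$, which rearranges to $Q\le(1+z)/(s+z)$.

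If $2z\le s$, take $\lambda=2z/s$. Then $\lambda/(a+\lambda)\le2(1-s)$, so
$$\log(sQ)\le\frac{\lambda(1-s)}2-\lambda(1-s)=-\frac{z(1-s)}s\le\log\frac{s(1+z)}{s+z}.$$
If $2z>s$, then $s<2/3$. Taking $\lambda=1$ gives $Q\le e^{1/8}<2-s\le(1+z)/(s+z)$. ∎

### A.2 Proof of Theorem 1(a)

Let $\mathcal A$ be the set of strongly connected $\omega\in\mathcal S$ with $1/4\le\pi\le4$.

**Lemma 4.** *Let $\omega\in\mathcal S$ and $\emptyset\ne\mathcal B\subset\mathcal A$. Take $\tau,\nu$ from Lemma 3, and put $\bar\pi=\mathbb E_\nu\tilde\pi$.*

*(i) If $\omega\in\mathcal A$, then $p\,\mathcal D(\log(\pi/\bar\pi))\le C\tau^2$.*

*(ii) If $\tau^2R_*\le cp$, then $\omega$ is strongly connected and $|\log(\pi/\bar\pi)|\le1/2$.*

*Proof.* The function $\Phi(g)=\sum_e\bar\pi_i\omega_e(e^{\partial g(e)}-1)$ is convex, and $\Phi(0)=0$. Suppose $\Phi(g)\le0$ and $\operatorname{osc}g\le6$. Use (S2), then (5) for each $\tilde\omega$, then (7):
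$$\begin{aligned}cp\mathcal D(g)&\le\sum_e\bar\pi_i\omega_e(e^{\partial g}-1-\partial g)\le-\sum_e\bar\pi_i\omega_e\partial g\\&=\mathbb E_\nu\sum_e\tilde\pi_i(\tilde\omega_e-\omega_e)\partial g\le4\tau\sqrt{5p\mathcal D(g)}.\end{aligned}$$
So $p\mathcal D(g)\le C\tau^2$. If $\omega$ is strongly connected and $g=\log(\pi/\bar\pi)$, then (5) applied to $e^{-g}$ gives $\Phi(g)=0$. This proves (i), because there $\operatorname{osc}g\le2\log16<6$.

Under the hypothesis of (ii), the energy bound and (2) give $\operatorname{osc}g\le1/2$. The restriction $\operatorname{osc}g\le6$ can now be dropped, since scaling $g$ down preserves $\Phi(g)\le0$.

If no surviving link left some proper nonempty set, the indicator of that set would have $\Phi\le0$ and oscillation 1. So $\omega$ is strongly connected. Finally, $\log(\pi/\bar\pi)$ has oscillation at most $1/2$. It is neither everywhere positive nor everywhere negative, because $\pi$ and $\bar\pi$ have the same sum. ∎

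**Weights.** We may assume $\Lambda\le c$. Let $\mathcal A_0$ be the event that $\omega$ is strongly connected and $1/2\le\pi\le2$. Suppose for now that $\mathbb P(\mathcal A_0)\ge1/2$. Lemmas 2, 3 and 4(ii), with $\mathcal B=\mathcal A_0\cap\mathcal S$, give
$$\mathbb P(\mathcal A^c)\le3n^{-2}+3e^{-cp/R_*}\le3n^{-2}+3e^{-c/\Lambda}\le0.01.\tag{8}$$

Fix $u,v$. Let $\mu$ be a median of $F=\log(\pi_u/\pi_v)$ given $\mathcal A$, and take $\mathcal B=\mathcal A\cap\{F\le\mu\}$. The inequality $\tilde\pi_u\le e^\mu\tilde\pi_v$ is linear, so it also holds for $\bar\pi$. By Lemma 4(i) and (2), on $\mathcal A$,
$$F\le\mu+C\tau_{\mathcal B}\sqrt{R(u,v)/p}.$$
The set $\mathcal A\cap\{F\ge\mu\}$ gives the corresponding lower bound. Transitivity gives $\mathbb E[F\mid\mathcal A]=0$. So $F$ is $C\sqrt{R(u,v)/p}$-subgaussian given $\mathcal A$, and (F2) yields
$$\mathbb E[\operatorname{osc}\log\pi\mid\mathcal A]\le C\gamma/\sqrt p\le C\sqrt\Lambda.\tag{9}$$
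By Markov's inequality, $\mathbb P(\mathcal A_0)\ge0.9$.

The same argument applies at every survival probability $p'\in[p,1)$, because $\Lambda$ decreases in $p'$. Hence $\mathbb P_{p'}(\mathcal A_0)$ never lies in $[0.5,0.9)$. It is a polynomial in $p'$ and equals 1 at $p'=1$. So it is at least $0.9$ at $p$, and (8) and (9) hold without the supposition.

By (S3), $\operatorname{osc}\log(1+d)\le\min\{C\ell,\log2\}$. Together with (6), (8) and (9), this gives $\mathbb E\min\{1,H\}\le C\sqrt\Lambda$. It also gives $\max w^\infty/\min w^\infty\le32$ on $\mathcal A$, which is the first part of (1).

**Contraction.** Fix $\omega\in\mathcal A$ and write $w=w^\infty$. Let $q$ be the norm of $P^\top$ on the mean-zero functions in $L^2(w)$, with unit singular vectors $g,h$. By (S1) and $1+d_i\le2pk$,
$$2-2q=\sum_{i,j}w_iP_{ji}(g_i-h_j)^2\ge\frac{\min w}4\sum_{i,j}W_{ij}(g_i-h_j)^2.$$
With $\bar g,\bar h$ the unweighted means, the last sum is at least
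$$(1-q_0)\big(\|g-\bar g\|^2+\|h-\bar h\|^2\big)\ge2(1-q_0)/\max w.$$
So $1-q\ge(1-q_0)/128$. Passing to the Euclidean norm costs a factor $\sqrt{32}<6$. ∎

### A.3 Proof of Theorem 1(b)

In this subsection $G$ is edge-reversible and $p\le0.99$. We first record the effect of degree fluctuations.

**Lemma 5.** $\mathbb E\min\{1,H\}\ge c\min\{1,\ell\}$.

*Proof.* For bounded $n$, all links fail with probability at least $c$. So let $n$ be large. The in-degrees are independent. If $pk\le(\log n)/10$, each is zero with probability at least $e^{-5pk}\ge n^{-1/2}$. Then $H=\infty$ with probability $1-o(1)$.

Otherwise put $a=\ell/1000$. Under $\mathrm{Bin}(k,(1+2a)p)$, a value of at least $(1+a)pk$ has probability at least $1/2$, by Chebyshev's inequality. The relative entropy of this law with respect to $\mathrm{Bin}(k,p)$ is at most $400a^2pk$. So the same event has probability at least $\frac14e^{-800a^2pk}\ge n^{-1/2}$ under $\mathrm{Bin}(k,p)$. With probability $1-o(1)$, therefore, some $j$ has in-degree $D\ge(1+a)pk$.

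Given the links into $j$, the sum $\sum_{i\to j}(1+d_i)$ has the law of $2D+\mathrm{Bin}(D(k-1),p)$. By Chernoff's bound, with probability $1-o(1)$ it is at most $(1+a/3)Dpk$ for every such $j$. Cauchy–Schwarz then gives
$$w_j^1\ge\sum_{i\to j}\frac1{1+d_i}\ge\frac{1+a}{1+a/3}.\qquad∎$$

Next we linearize the balance equation. Put $\zeta_e=\omega_e-p$ and
$$b(\theta)=\sum_e\zeta_e\theta_e,\qquad Y(\theta)=\sum_e\zeta_e(\pi_i-1)\theta_e.$$
Then (5) reads
$$p\langle\pi,\mathcal L\psi\rangle+b(\partial\psi)+Y(\partial\psi)=0.\tag{10}$$
Let $\mathcal U_\eta$ be the set of strongly connected $\omega\in\mathcal S$ with $\|\pi-1\|_\infty\le\eta$.

**Lemma 6.** *Suppose $\ell\le c$, $\mathbb P(\mathcal U_\eta)\ge0.99$ and $\epsilon:=\eta+\sqrt{a/p}\le c$. Let $\partial\psi$ be supported on links with both ends in the ball $\{R(v,\cdot)\le a\}$.*

*(i) Given $\mathcal U_\eta$, the variable $Y(\partial\psi)$ is $C\epsilon\sqrt{p\mathcal D(\psi)}$-subgaussian.*

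*(ii) Suppose also that $|\partial\psi|\le12/k$ and $\mathcal D(\psi)\ge1/k$. Then with probability at least $1/2$, both $\omega\in\mathcal U_\eta$ and $|\langle\pi,\mathcal L\psi\rangle|\ge c\sqrt{\mathcal D(\psi)/p}$.*

*Proof.* (i) Means, medians and $L^2$ norms are conditional on $\mathcal U_\eta$. Let $\Theta$ be the space of functions $\theta$ on the links of the ball that change sign when a link is reversed. By edge-reversibility, $\zeta_e(\pi_i-1)$ has the same mean on a link and on its reverse. So $Y(\theta)$ has mean zero for every $\theta\in\Theta$.

Let $s<\infty$ be the least constant such that $\|Y(\theta)\|_{L^2}\le s\sqrt p\|\theta\|$ on $\Theta$. Then $Z=b+Y$ satisfies $\|Z(\theta)\|_{L^2}\le(2+s)\sqrt p\|\theta\|$. We will bound $s$ in terms of itself.

Fix $\theta\in\Theta$ with $\sqrt p\|\theta\|=1$. For a vertex function $g$, put $\hat g(e)=(g_i+g_j)/2-g_v$, so that $\hat g\theta\in\Theta$. Define
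$$N=\sup_{\mathcal D(g)\le1}\big|Z(\hat g\theta)+\tfrac12b(\theta\,\partial g)\big|.$$
Then $N^2$ is the sum of the squares of this linear form over a $\mathcal D$-orthonormal basis $(g^\iota)$ of the functions vanishing at $v$. By (2), $\sum_\iota(g_i^\iota)^2\le a$ on the ball. Hence $\|N\|_{L^2}\le C(1+s)\sqrt a$. By Markov's inequality, with conditional probability at least $0.9$,
$$|Z(\theta)|\le C(1+s),\qquad N\le C(1+s)\sqrt a,\qquad \sum_e\omega_e\theta_e^2\le C.\tag{11}$$

Let $\mu$ be a median of $Y(\theta)$. Let $\mathcal B\subset\mathcal U_\eta$ be the set where (11) holds and $Y(\theta)\le\mu$, so $\mathbb P(\mathcal B)\ge1/3$. For $\omega\in\mathcal U_\eta$, take $\tau,\nu,\bar\pi$ as in Lemma 4 and put $g=\pi/\bar\pi-1$. Then $|g|\le4\eta$ and $p\mathcal D(g)\le C\tau^2$. On each link,
$$\zeta_e(\pi_i-1)-\tilde\zeta_e(\tilde\pi_i-1)=(\omega_e-\tilde\omega_e)(\pi_i-1)+(1+g_i)\tilde\zeta_e(\bar\pi_i-\tilde\pi_i)+\tilde\zeta_e\tilde\pi_ig_i.$$
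Since $\mathbb E_\nu(\bar\pi_i-\tilde\pi_i)=0$, we may replace $\tilde\zeta_e$ by $\tilde\omega_e-\omega_e$ in the middle term when averaging over $\nu$. So the first two terms have $\nu$-mean $O(\eta y_e)$.

For the third term, write $g_i=g_v+\hat g(e)+\frac12\partial g(e)$. By (11) and (S2),
$$\begin{aligned}\Big|\sum_e\tilde\zeta_e\tilde\pi_ig_i\theta_e\Big|&\le4\eta|\tilde Z(\theta)|+\tilde N\sqrt{\mathcal D(g)}+\eta\sum_e(\tilde\omega_e+p)|\theta_e\,\partial g(e)|\\&\le C\epsilon(1+s)(1+\tau).\end{aligned}$$
Combining these bounds with (7),
$$Y(\theta)\le\mu+C\epsilon(1+s)(1+\tau)\Big(1+\sum_e\omega_e\theta_e^2\Big)^{1/2}.\tag{12}$$
The corresponding lower bound follows in the same way.

By the two moment bounds of Lemma 3, $\|Y(\theta)-\mu\|_{L^2}\le C\epsilon(1+s)$. Since $Y(\theta)$ has mean zero, $s\le C\epsilon(1+s)$, and so $s\le1$. When $\theta$ is a multiple of $\partial\psi$, the last factor in (12) is bounded, by (S2). This proves (i).

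(ii) The sum $b(\partial\psi)$ has variance $\sigma^2=p(1-p)\mathcal D(\psi)$. Its independent terms are at most $12/k\le C\sigma/\sqrt{pk}$ in size. By the Berry–Esseen theorem, $|b(\partial\psi)|\ge\sigma/2$ with probability at least $0.6$. By (i), with probability at least $0.95$, both $\omega\in\mathcal U_\eta$ and $|Y(\partial\psi)|\le\sigma/4$. Now apply (10). ∎

We now prove Theorem 1(b). Let $\mu_0=\mathbb E\min\{1,H\}$. It suffices to show that $\sqrt\Lambda\le C\mu_0$ when $\mu_0\le c$. In that case $\ell\le C\mu_0$, by Lemma 5. Markov's inequality, (6) and (S3) then give $\mathbb P(\mathcal U_\eta)\ge0.99$ for some $\eta=C\mu_0\ge\ell$.

**Step 1: $R_*\le C\eta^2p$.** Let $a=C_1\eta^2p$ for a large constant $C_1$, so that $a\ge12/k$. Suppose $a\le R_*$, and put $\psi=(a-R(v,\cdot))_+$.

By Lemma 1, $|\partial\psi|\le12/k$, and $\partial\psi$ is supported in the ball of radius $2a$. A path from $v$ to a farthest vertex contains some $u$ with $a\le R(v,u)\le2a$. So $\mathcal D(\psi)\ge a/2$, by (2).

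Where $\psi>0$ we have $\mathcal L\psi\le-\mathcal LR(v,\cdot)$, and elsewhere $\mathcal L\psi\le0$. By (3), $\mathcal L\psi\le2\cdot\mathbf 1_v$. Since $\mathcal L\psi$ sums to zero, $\|\mathcal L\psi\|_1\le4$, and $|\langle\pi,\mathcal L\psi\rangle|\le4\eta$ on $\mathcal U_\eta$.

For small $\eta$, Lemma 6(ii) now gives $c\sqrt{C_1}\,\eta\le4\eta$. This is false for large $C_1$, so $R_*<a$.

**Step 2: an upper bound on the linear field.** Put $b_v=b(\partial\Gamma_v)$. By (10),
$$b_v=-p(\pi_v-1)-Y(\partial\Gamma_v).$$
Lemma 6(i) now applies with $a=R_*$ and $\epsilon\le C\eta$. By (F2), the bound $\operatorname{osc}b\le2p\eta+C\eta\sqrt p\,\gamma$ holds on a set $\mathcal B\subset\mathcal S$ of probability at least $1/2$.

Since $b$ is affine in $\omega$, (7) extends this bound to every $\omega$. The added error is at most $C\tau\sqrt{pR_*}$ on $\mathcal S$ and $C\tau\sqrt{R_*}$ off $\mathcal S$. As $\mathbb P(\mathcal S^c)\le3n^{-2}\le Cp$, the error has mean at most $C\sqrt{pR_*}$. By Step 1,
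$$\mathbb E\operatorname{osc}b\le Cp\eta+C\eta\sqrt p\,\gamma.\tag{13}$$

**Step 3: a lower bound on the linear field.** Let $\omega'$ be an independent copy of $\omega$. Symmetrization gives
$$\mathbb E\operatorname{osc}b\ge\mathbb E\max_v\sum_e\varepsilon_e|\omega_e-\omega_e'|\,\partial\Gamma_v(e).$$
The variables $|\omega_e-\omega'_e|$ are independent Bernoulli with parameter $2p(1-p)\ge p/50$. With probability at least $1/2$ they satisfy (S2) for that parameter.

Fix such an outcome, and let $S$ be the set of the $n$ coefficient vectors. Then $\gamma_2(S,\ell^2)\ge c\sqrt p\,\gamma$. By (3) and Lemma 1, the entries of these vectors are at most $6/k$ in size. So, by (4) and $\ell\le1$,
$$\gamma_1(S,\ell^\infty)\le C(\log n)/k\le C\sqrt p\,\gamma.$$
Now (F3) gives $\mathbb E\operatorname{osc}b\ge c\sqrt p\,\gamma$. For small $\eta$, comparison with (13) yields $\gamma/\sqrt p\le C\eta$. That is, $\sqrt\Lambda\le C\mu_0$. ∎

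### A.4 Proof of Theorem 2

We build an approximate version of Sinai's potential. An *interval* $I$ is a set of between $2r$ and $n-r$ consecutive vertices. Let $\pi^I$ be the balance vector of the surviving digraph induced on $I$.

**Lemma 7.** *Fix $\eta\in(0,1)$ and let $k\ge C_\eta\log n$. With probability at least $1-n^{-10}$, the following holds for every interval $I$ and for the whole ring. The induced digraph is strongly connected, and $|\log(\pi^I_i/\pi^I_j)|\le\eta$ whenever $|i-j|\le r$.*

*Proof.* All indices range over $I$. Let $k_i\in[r,2r]$ be the number of neighbors of $i$ in $I$, and put
$$\kappa_{ij}=\sum_{z\sim i,\,z\sim j}1/k_z.$$
This kernel is symmetric, at most 2, and has row sums $k_i$. It is at least $1/4$ for $|i-j|\le r$, and zero for $|i-j|>2r$.

Fix a small $\beta>0$. By Hoeffding's inequality and a union bound, with the stated probability, all out-degrees are $(1\pm\beta)pk_i$ and all sums $\sum_z\omega_{iz}\omega_{zj}/k_z$ equal $p^2\kappa_{ij}\pm\beta$. This gives strong connectivity. Applying the balance equation twice, with $\pi=\pi^I$, gives
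$$k_j\pi_j=\sum_{|i-j|\le2r}\big(\kappa_{ij}+O(\beta)\big)\pi_i.\tag{14}$$
Therefore
$$\frac cr\sum_{|i-j|\le r}\pi_i\le\pi_j\le\frac Cr\sum_{|i-j|\le2r}\pi_i.$$
A bounded number of iterations extends the range of the lower bound to $3r$. So neighbors have comparable values of $\pi$, and (14) gives $\sum_i\kappa_{ij}(\pi_i/\pi_j-1)=O(\beta r)$.

Let $\chi$ equal 1 within distance $4r$ of a vertex $o$, and decrease linearly to 0 over a further distance $r/\sqrt\beta$. Multiply the last estimate by $\chi_j^2$, sum over $j$, and symmetrize:
$$\sum_{i,j}\kappa_{ij}\Big(\chi_j\sqrt{\pi_i/\pi_j}-\chi_i\sqrt{\pi_j/\pi_i}\Big)^2\le\sum_{i,j}\kappa_{ij}(\chi_i-\chi_j)^2+Cr^2\sqrt\beta\le Cr^2\sqrt\beta.$$
Recall that $\kappa_{ij}\ge1/4$ at distances up to $r$. It follows that, on the window of radius $4r$, the function $\pi/\pi_o$ is within $C\beta^{1/4}$ of a constant in root mean square. By (14), the same holds pointwise within distance $r$ of $o$. Choose $\beta$ accordingly. ∎

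For $I=[u,v]$, put $V(I)=\log(\pi^I_v/\pi^I_u)$, or $V(I)=0$ if $I$ is not strongly connected. By reflection, $V(I)$ has a symmetric law. Disjoint intervals give independent values, and $|V|\le n\log n$ always.

**Comparison.** Work on the event of Lemma 7. Let $\pi'$ be the balance vector of a larger interval or of the ring. The net clockwise flow $J$ of $\pi'_i\omega_e$ past a point is the same at all points, and it is zero for an interval. We claim that
$$J\ge0\ \Rightarrow\ \log\frac{\pi'_v}{\pi'_u}\le V(I)+4\eta,\qquad J\le0\ \Rightarrow\ \log\frac{\pi'_v}{\pi'_u}\ge V(I)-4\eta.\tag{15}$$

Let $\lambda$ be the maximum of $\pi'/\pi^I$ on the first $r$ vertices of $I$, and let $S=\{i\in I:\pi'_i/\pi^I_i>\lambda\}$. If the first conclusion fails, then $S$ contains the last $r$ vertices. The remaining vertices of $I$, outside these two end windows, have all their neighbors in $I$. So the net $\pi'$-flow from $I\setminus S$ into $S$ equals $J$. By the definition of $S$, this flow is strictly less than $\lambda$ times the net $\pi^I$-flow, which is zero. Hence $J<0$. The second implication is symmetric.

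For adjacent intervals, (15) gives $|V(I\cup I')-V(I)-V(I')|\le9\eta$. Including the exceptional event, this error has mean zero and $L^2$ norm at most $10\eta$.

**A starting scale.** Consider a second ring of range $r$, with $n'=2\lfloor c_0k^3\rfloor$ vertices. By Section 5, its cover ratio is small if $c_0$ is small. By (8) and (9), the hypotheses of Lemma 6 hold there, with $a=R_*$ and a small tolerance.

Apply Lemma 6(ii) to $\Gamma_u-\Gamma_v$ for antipodal $u,v$. It gives $|\log(\pi_u/\pi_v)|\ge2c_1$ with probability at least $1/2$, where $c_1>0$ is absolute. Choose $\eta$ much smaller than $c_1$. By (15), whatever the sign of $J$, one of the two half-rings then has $|V|\ge c_1$, except on the exceptional event of Lemma 7. So a *block* of $n'/2+1$ vertices satisfies $\mathbb P(|V|\ge c_1)\ge1/5$.

**Growth.** Let $I$ consist of $N=2^h$ consecutive blocks, and merge them in pairs, level by level. The errors within one level are independent and centered. So $V(I)$ differs from the sum of the block values by at most
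$$10\eta\sum_{s=1}^h2^{(h-s)/2}\le25\eta\sqrt N$$
in $L^2$. Given their absolute values, the block values have independent uniform signs. By the Paley–Zygmund inequality, their sum exceeds $c\sqrt N$ with probability at least $c$. For small $\eta$, the same therefore holds for $V(I)$, and by symmetry for $-V(I)$.

Place a large constant number of disjoint such intervals on the ring, with $N\asymp n/k^3$. With probability at least $0.95$, one has $V\ge c\sqrt N$ and another has $V\le-c\sqrt N$. Whatever the sign of $J$, (15) gives $\operatorname{osc}\log\pi\ge c\sqrt N-4\eta$. Now (S3) and (6) finish the proof. ∎

### A.5 Proof of Theorem 3

This is the usual perturbed-descent argument, with (1) as input. Unrolling the momentum gives
$$\mathbf x_{i,K}=\mathbf x_i^t-\bar\eta\,\mathbf u_i^t,\qquad \mathbf u_i^t=\sum_s\lambda_s\mathbf g_{i,s},$$
where $\lambda_s\propto\sum_{j\le K-s}\alpha^j$ and $\sum_s\lambda_s=1$. Since $\lambda_1\ge\lambda_s\ge\lambda_1(K-s+1)/K$, all $\lambda_s\le2/K$. Also $\|\mathbf g_{i,s}\|_{L^2}\le M$, so $\|\mathbf x_{i,s}-\mathbf x_i^t\|_{L^2}\le\bar\eta M$.

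Stack the vectors $\mathbf x_i^t$ and $\mathbf u_i^t$ as the rows of $\mathbf X^t$ and $\mathbf U^t$. Then
$$\mathbf X^t-w^t(\bar{\mathbf x}^t)^\top=-\bar\eta\sum_{j<t}\big(P^{t-j}-w^t\mathbf 1^\top/n\big)\mathbf U^j.$$
With $\Pi=w^\infty\mathbf 1^\top/n$, the matrix in parentheses equals $(P^{t-j}-\Pi)-(P^t-\Pi)\mathbf 1\mathbf 1^\top/n$. Summing the geometric series from (1) and dividing by $w_i^t\ge1/32$ gives
$$\frac1n\sum_i\mathbb E\|\mathbf z_{i,s}-\bar{\mathbf x}^t\|^2\le\frac{C\bar\eta^2M^2}{(1-q_0)^2}.$$

Write $\frac1n\sum_i\mathbf u_i^t=\nabla f(\bar{\mathbf x}^t)+\mathbf b+\mathbf e$. Here $\mathbf e$ is the weighted average of the martingale differences $\nabla F_i(\mathbf z_{i,s};\xi)-\nabla f_i(\mathbf z_{i,s})$. By Assumptions 3 and 4,
$$\mathbb E\|\mathbf e\|^2\le\frac{2\sigma_l^2}{nK},\qquad \mathbb E\|\mathbf b\|^2\le2L^2\rho^2+\frac{CL^2\bar\eta^2M^2}{(1-q_0)^2}.$$
Since $P$ is column-stochastic, $\bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t-\frac{\bar\eta}n\sum_i\mathbf u_i^t$. Smoothness and $\bar\eta\le1/(2L)$ give
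$$\mathbb Ef(\bar{\mathbf x}^{t+1})\le\mathbb Ef(\bar{\mathbf x}^t)-\frac{\bar\eta}2\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2+\frac{\bar\eta}2\mathbb E\|\mathbf b\|^2+L\bar\eta^2\mathbb E\|\mathbf e\|^2.$$
Sum over $t<T$ and divide by $\bar\eta T/2$. ∎
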